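# EXACT MINIMAX RISK OF SUBSAMPLING FOR THE FUNCTIONAL MULTIPLICATIVE MODEL WITH GAUSSIAN CURVES AND BOUNDED ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately the slope of a functional multiplicative model can be estimated when $r$ of $n$ records are retained. The curves are Gaussian with known covariance, and the standardized slope lies in an ellipsoid of order $m$. The log-error is bounded, and its density is of the order of the distance to the nearest endpoint raised to the power $a-1\ge0$. We allow all estimators and all adaptive schemes that repeatedly retain the record with the largest score. For $r=n^{\gamma+o(1)}$ with $0<\gamma<1/(am+1)$, the minimax prediction risk is asymptotic to an explicit variational constant times $\{r\log(n/r^{am+1})\}^{-2m}$. This is smaller than the error left by any $r$ noiseless linear measurements. We also obtain the exact minimax integrated squared error. A one-pass procedure attains both constants without knowing the error law or the ellipsoid. For densities that are Lipschitz and bounded away from zero on their support, we find the minimax rate for every subsample size above a power of $n$. For these densities and $m>1$, a subsample of $n^{1/(m+1)}\log n$ records is asymptotically equivalent to the full data.

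*Key words and phrases:* Asymptotic equivalence, bounded errors, exact minimax risk, functional multiplicative model, massive data, optimal subsampling.

## 1. Introduction

Large collections of curves are often recorded together with a positive response. A natural model for such data is

$$y=\exp\left(\int_0^1X(t)\beta(t)\,dt\right)\epsilon, \tag{1.1}$$

where $\beta$ is an unknown slope and $\epsilon$ is a positive error. For scalar covariates, Chen et al. (2016) introduced the least product relative error (LPRE) criterion. Yan and Li (2023) carried it over to (1.1) and derived the sampling probabilities that minimize the asymptotic variance of a weighted LPRE fit.

Their analysis follows the optimal subsampling approach of Wang, Zhu and Ma (2018). Liu, You and Cao (2021), He and Yan (2022) and Yan, Li and Niu (2022) treated other functional models. Wang and Kim (2022) improved the estimator by using the conditional likelihood of the subsample. Wang, Yang and Stufken (2019) and Yang et al. (2026) selected records by optimal design criteria. These results optimize within a family of estimators or through an information matrix. They do not give the smallest risk when both the selection rule and the estimator are free.

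We solve this problem for bounded errors. Two of the four error laws simulated by Yan and Li (2023), the uniform and the log-uniform, are of this kind. Both have infinite Fisher information, so the exact minimax theory for normal errors (Pinsker (1980); Meister (2011)) does not apply. Such errors are known to allow faster rates with full data. See Jirak, Meister and Reiß (2014) for nonparametric regression, and Yi and Neykov (2024) and Compton and Schramm (2026) for linear regression. Meister and Reiß (2013) reduced nonparametric regression with such errors to point processes at the boundary, which is the closest precedent for our Theorem 4.

For Gaussian curves with known covariance, we show that selection changes the polynomial rate. Consider uniform errors and an ellipsoid of order $m$, and put $K=n^{1/(m+1)}$. A uniform subsample has minimax prediction risk of order $r^{-2m/(m+1)}$. For $r$ above a power of $n$, the best score-based subsample has risk of order

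$$\big[\min\{r\log(2+K/r),\,K\}\big]^{-2m}.$$

Our main result gives the exact constant when $r$ is polynomially smaller than $K$. Counting the information in the subsample does not give this constant. The key step is to show that, under the priors that determine the risk, every scheme leaves a nearly Gaussian posterior with the same added precision in every coordinate.

Several ingredients have earlier sources. Taking the largest residual in a batch is the selection rule of the sampling Kaczmarz–Motzkin method (De Loera, Haddock and Needell (2017)). A logarithmic gain from largest residuals in Gaussian systems appears in Haddock and Needell (2019), and Hadar and Shayevitz (2019) used Gaussian maxima to estimate correlations. Our shrinkage is the penalized blockwise Stein rule of Cavalier and Tsybakov (2001). The lower bound uses a version of the pinning idea of Montanari (2008), and Gaussian tilts like those in the stochastic localization of Eldan (2013).

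Section 2 constructs the estimator and bounds its risk. Section 3 gives the matching lower bound and the subsample size at which nothing is lost. The proofs follow in the Supplementary Materials.

## 2. Largest residual estimation

### 2.1 Estimation

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent observations from (1.1). Let $(\lambda_j,\phi_j)$ be the eigenpairs of the covariance operator of $X$. Put

$$g_{ij}=\lambda_j^{-1/2}\int_0^1x_i\phi_j,\qquad \theta_j=\lambda_j^{1/2}\int_0^1\beta\phi_j,\qquad Y_i=\log y_i,\qquad U_i=\log\epsilon_i .$$

Then $Y_i=g_i^T\theta+U_i$. We call $W_i=(g_i,Y_i)$ a record and write $P_\theta$ for its law.

Let $\ell=\lceil\log n\rceil$ and $J=\lfloor r/\ell^3\rfloor$. Divide the coordinates into consecutive blocks $B$, where the block that starts after index $j$ has $\max(\ell^7,\lceil j/\ell\rceil)$ elements. Stop at the first endpoint $D\ge r\ell^3$. Form $r$ disjoint batches of $\lfloor n/r\rfloor$ records. Starting from $q_0=0$ and $z_0=\hat\theta_0=0$, repeat the following steps for $k=1,\dots,\ell^3$.

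1. **Sampling.** Put $h_k=(1+q_{k-1}/\ell^7)^{-1/2}$. In each of $J$ unused batches, retain the record that maximizes
$$Y_i-g_i^T\hat\theta_{k-1}+h_kZ_i,$$
where the $Z_i$ are simulated independent $N(0,1)$ variables. Let $\bar g_k$ and $\bar Z_k$ be the averages of $g_i$ and $Z_i$ over these $J$ records.

2. **Estimation.** Put $w_k=\bar Z_k/h_k$ and
$$q_k=q_{k-1}+Jw_k^2,\qquad z_k=z_{k-1}+Jw_k\bar g_k+Jw_k^2\hat\theta_{k-1}.$$
On each block set
$$\hat\theta_{k,B}=\left(1-\frac{(1+\ell^{-1})|B|q_k}{\|z_{k,B}\|^2}\right)_+\frac{z_{k,B}}{q_k}, \tag{2.1}$$
and set the coordinates beyond $D$ to zero.

Let $\hat\theta$ be the last iterate, replaced by zero if its norm exceeds $n$. The slope estimator is $\hat\beta(t)=\sum_j\lambda_j^{-1/2}\hat\theta_j\phi_j(t)$.

The simulated variable $Z_i$ acts as a covariate with known coefficient $h_k$. Its average measures how strongly the selection has tilted the covariates, so the error law is not needed. Given the scores $g_{ij}$, the procedure makes one pass and uses $O(nD)$ operations.

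### 2.2 Theoretical properties of $\hat\beta(t)$

We use the following conditions.

**(H.1):** $X$ is centered Gaussian with known covariance operator. The $\phi_j$ form an orthonormal basis, $\lambda_j>0$, and $j^{2b}\lambda_j\to1$ for some $b>1/2$.

**(H.2):** $\theta\in\Theta=\{\theta:\sum_jj^{2m}\theta_j^2\le Q\}$, where $m>b$ and $Q>0$.

**(H.3):** $U$ is independent of $X$ and has a density $f$ that vanishes outside a bounded interval $(u_-,u_+)$. With $\zeta(u)=\{\min(u-u_-,u_+-u)\}_+$, there are $a\ge1$ and $c_1,c_2>0$ such that $c_1\zeta^{a-1}\le f\le c_2\zeta^{a-1}$ on this interval.

**(H.4):** $r\ge n^{c}$ for some $c>0$, and $L:=\log(n/r^{am+1})\to\infty$.

**Remark 1.** Condition (H.2) gives $\beta$ smoothness $m-b$ in the eigenbasis. Uniform and log-uniform errors on a compact interval of $(0,\infty)$ satisfy (H.3) with $a=1$.

We consider two losses $\|\hat\theta-\theta\|_\omega^2=\sum_j\nu_j(\hat\theta_j-\theta_j)^2$, indexed by $\omega\in\{0,b\}$. For $\omega=0$ take $\nu_j=1$, which gives the mean squared error in predicting $\int X\beta$. For $\omega=b$ take $\nu_j=1/\lambda_j$, which gives $\int(\hat\beta-\beta)^2$. Define $N=rL$ and

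$$\Gamma_{m,\omega}=\sup_{\psi}\ \frac{\displaystyle\int_0^\infty\frac{x^{2\omega}\psi(x)}{1+\psi(x)}dx\ \left[\frac12\int_0^\infty\log\{1+\psi(x)\}dx\right]^{2(m-\omega)}}{\displaystyle\int_0^\infty x^{2m}\psi(x)\,dx}. \tag{2.2}$$

The supremum is over $\psi\ge0$ for which the denominator is positive and finite.

The ratio is invariant under dilations of $x$, so we may normalize the denominator to one. The first integral is then at most $2$. The second is at most $2m+1$, because $\log(1+t)\le x^{2m}t+\log_+(x^{-2m})$. Hence $0<\Gamma_{m,\omega}<\infty$, and for every $\psi$,

$$\int\log(1+\psi)\le(2m+1)\Big(\int x^{2m}\psi\Big)^{1/(2m+1)}. \tag{2.3}$$

**Theorem 1.** *Under (H.1)–(H.4), for both $\omega=0$ and $\omega=b$,*

$$\sup_{\theta\in\Theta}\mathrm E\|\hat\theta-\theta\|_\omega^2\le\{1+o(1)\}\,\Gamma_{m,\omega}\,Q\,N^{-2(m-\omega)} .$$

The powers of $\ell$ in the procedure were chosen to simplify the proof. We make no claim about their performance at moderate sample sizes.

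## 3. Optimal subsampling

### 3.1 Subsampling schemes and the exact minimax risk

A *score-based scheme* of size $r$ has $r$ steps. At step $k$ it assigns a real measurable score $\Psi_{k,i}(W_i)$ to every record not yet retained. It retains the record with the largest score, breaking ties by index. The functions $\Psi_{k,i}$ may depend on external randomness and on all records retained earlier, including their indices. The *transcript* $\mathcal T$ consists of this randomness and the ordered list of retained indices and records. Define

$$\mathcal R_\omega(n,r)=\inf_{\text{schemes}}\ \inf_{\tilde\theta=\tilde\theta(\mathcal T)}\ \sup_{\theta\in\Theta}\mathrm E\|\tilde\theta-\theta\|_\omega^2 .$$

The scheme and the estimator may use $f$, $m$ and $Q$.

**Remark 2.** A scheme may scan the whole data set $r$ times. The class contains the procedure of Section 2, selection of extreme covariates, and sequential Poisson sampling stopped at $r$ records.

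It also contains sampling with replacement with probabilities proportional to $\pi(W_i)$, where $\pi$ may depend on a pilot. To see this, attach to record $i$ the points $E_{i1}<E_{i2}<\cdots$ of a unit Poisson process, and draw it at the times $E_{ij}/\pi(W_i)$. The scores $\pi(W_i)/E_{i1}$ find the distinct records, and the transcript determines their multiplicities. Thus the two-step design of Yan and Li (2023) is covered.

The class excludes rules that first fit the full data and then encode the fit in the selected indices.

For the exact constant we need one more condition.

**(H.5):** $\liminf L/\log n>0$.

Conditions (H.4) and (H.5) hold when $r=n^{\gamma+o(1)}$ with $0<\gamma<1/(am+1)$.

**Theorem 2 (Exact minimax risk).** *Under (H.1)–(H.5), for $\omega\in\{0,b\}$,*

$$\mathcal R_\omega(n,r)=\{1+o(1)\}\,\Gamma_{m,\omega}\,Q\left(r\log\frac{n}{r^{am+1}}\right)^{-2(m-\omega)} .$$

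*This remains true if the estimator also receives any statistic of the full data that takes at most $e^{o(N)}$ values.*

The last clause covers, for example, a rounded normalizing constant for the sampling probabilities.

**Remark 3.** Any $r$ noiseless linear measurements of $\theta$, even adaptively chosen ones, leave a prediction risk of order at least $r^{-2m}$. Indeed, they leave at least half the variance of an isotropic normal prior on $2r$ coordinates. The risk in Theorem 2 is smaller by a factor of order $(\log n)^{2m}$. The reason is that a curve selected for its large residual is itself tilted toward the current estimation error.

**Remark 4.** The best description of $\Theta$ by $e^N$ points has squared error asymptotic to $m^{2m}QN^{-2m}$ (Luschgy and Pagès (2004)). For $\omega=0$, the function $\psi=(x^{-2m}-1)_+$ gives the value $m^{2m}$ in (2.2). At this function, the first variation of the logarithm of the ratio is $\{(2m+1)x^{4m}-x^{2m}\}/(2m)$ on $(0,1)$, which is not identically zero. Hence $\Gamma_{m,0}>m^{2m}$. A subsample carries about $N$ nats, but it cannot allocate them among the coordinates as a code can.

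### 3.2 Optimal subsample size

We now specialize to a class that contains the uniform and log-uniform errors, and put $K=n^{1/(m+1)}$.

**(H.6):** Condition (H.3) holds with $a=1$, and $f$ is Lipschitz on $(u_-,u_+)$.

**Theorem 3 (Minimax rate).** *Assume (H.1), (H.2) and (H.6), and fix $c>0$. For $\omega\in\{0,b\}$, uniformly over $n^c\le r\le n$,*

$$\mathcal R_\omega(n,r)\asymp\big[\min\{r\log(2+K/r),\,K\}\big]^{-2(m-\omega)} .$$

*In particular, the full-data rate is attained if and only if $\liminf r/K>0$.*

With one more logarithmic factor, the discarded records can be simulated from the retained ones.

**Theorem 4 (Asymptotic equivalence).** *Assume (H.1), (H.2) and (H.6). Suppose that $m>1$, or that $f$ is constant on its support. There are a score-based scheme of size $\lfloor K\log n\rfloor$ and a Markov kernel, depending on $f$ but not on $\theta$, with the following property. The kernel turns the transcript into $n$ records whose joint law is within $o(1)$ of $P_\theta^{\otimes n}$ in total variation, uniformly over $\Theta$.*

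This subsample is therefore asymptotically as good as the full data in every decision problem with uniformly bounded loss. We do not determine the exact risk constant when $r=Kn^{o(1)}$. Unknown covariance operators and non-Gaussian curves are also outside our results.

## Supplementary Materials

Constants $c,C$ may change from line to line, and $n$ is large. For a finitely supported sequence $\tau\ge0$ write

$$S(q)=\sum_j\frac{\tau_j}{1+q\tau_j},\qquad \Lambda(q)=\frac12\sum_j\log(1+q\tau_j).$$

Then $\Lambda'=S/2$, $qS(q)\le2\Lambda(q)$, and $S(tq)\ge S(q)/t$ for $t\ge1$.

### S1. Proof of Theorem 1

Fix $\theta\in\Theta$. All bounds below are uniform in $\theta$. Put $\tau_j=\|\theta_B\|^2/|B|$ for $j\in B$, and $\tau_j=0$ for $j>D$. Let $s=N^{-2m}$, $e_k=\theta-\hat\theta_{k-1}$ and $\sigma_k^2=\|e_k\|^2+h_k^2$.

**Step 1: the noise in $z_k$.** In round $k$ the selection criterion equals $U_i+\sigma_kT_i$, where $T_i=(g_i^Te_k+h_kZ_i)/\sigma_k$ is standard normal. Given the past, the component of $(g_i,Z_i)$ orthogonal to $(e_k,h_k)$ is independent of the selection. Completing its normalized average by an independent $N(0,1)$ variable $\xi_k'$ gives

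$$\sqrt J(\bar g_k,\bar Z_k)=(\sqrt J\,\bar T_k-\xi_k')\frac{(e_k,h_k)}{\sigma_k}+(\xi_k,\xi_{0k}). \tag{S.1}$$

Here $\bar T_k$ is the average of the retained $T_i$, and the $(\xi_k,\xi_{0k})$ are independent standard normal sequences. It follows that

$$z_k-q_k\theta=\sum_{t\le k}\sqrt J\,w_t\,(\xi_t-\xi_{0t}e_t/h_t),\qquad \sum_{t\le k}Jw_t^2=q_k. \tag{S.2}$$

Let $\Xi_B$ be the $|B|\times\ell^3$ matrix with columns $\xi_{t,B}$. The singular values of a $p\times p'$ standard normal matrix, $p\ge p'$, lie within $\sqrt{p'}+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)). So, outside an event of probability $e^{-c\ell^2}$, the following hold for all blocks:

- the singular values of $\Xi_B$ lie within $2\ell^{3/2}$ of $|B|^{1/2}$;
- $\|\Xi_B^T\theta_B\|\le2\ell^{3/2}\|\theta_B\|$;
- the vectors $(\xi_{0t})_t$ and $(\xi_t')_t$ have norms at most $2\ell^{3/2}$.

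These bounds apply to any coefficients in (S.2), including data-dependent ones.

**Step 2: shrinkage.** We show by induction that, on this event, for all $k$ and $B$,

$$\|\hat\theta_{k,B}-\theta_B\|^2=\{1+O(\ell^{-1})\}\sum_{j\in B}\frac{\tau_j}{1+q_k\tau_j}. \tag{S.3}$$

This is clear for $k=0$. If it holds before round $k$, then for $t\le k$,

$$\|e_{t,B}\|^2/h_t^2\le2\min(Q,|B|/q_{t-1})(1+q_{t-1}/\ell^7)\le(2Q+2)|B|/\ell^7 .$$

Put $\eta=z_{k,B}/q_k-\theta_B$, $V=|B|/q_k$ and $p=\|\theta_B\|^2/V$. By (S.2) and the Cauchy–Schwarz inequality,

$$\|\eta\|^2=V\{1+O(\ell^{-2})\},\qquad |\eta^T\theta_B|\le C\ell^{-2}\sqrt V\|\theta_B\| .$$

Thus $\|\theta_B+\eta\|^2=V(1+p)\{1+O(\ell^{-2})\}$. The shrinkage factor $\kappa$ in (2.1) therefore satisfies $\kappa\le p/(1+p)$ and $1-\kappa\le(1+2/\ell)/(1+p)$. Hence

$$\|\kappa\eta-(1-\kappa)\theta_B\|^2\le\{1+O(\ell^{-1})\}Vp/(1+p).$$

In the other direction, the squared distance from $\theta_B$ to the line spanned by $\theta_B+\eta$ is

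$$\frac{\|\theta_B\|^2\|\eta\|^2-(\eta^T\theta_B)^2}{\|\theta_B+\eta\|^2}=\{1+O(\ell^{-2})\}\frac{Vp}{1+p}.$$

This proves (S.3).

**Step 3: the size of $\bar T_k$.** Condition on the past and suppose that $\sigma_k^2\ge s/L$. By (H.3),

$$\mathrm P(U_i+\sigma_kT_i\ge u_++\sigma_kt)\ge c(s/L)^{a/2}\,\mathrm P(T_i\ge t+1).$$

We have $\log\{(n/r)(s/L)^{a/2}\}=L-O(\log L)$. So there is $t_n=\{1-o(1)\}\sqrt{2L}$ such that, with probability $1-o(1)$, a batch contains a record satisfying this inequality with $t=t_n$. Since $U_i\le u_+$, the retained value $T$ is then at least $t_n$.

Retention of record $i$ is an increasing event in $T_i$, so $T$ is stochastically larger than $N(0,1)$. After clipping to $[-\ell,t_n]$, its mean is therefore at least $\{1-o(1)\}t_n-1$. Apply Hoeffding's inequality to the $J$ clipped values. Outside a further event of probability $e^{-c\ell^2}$, we get $\bar T_k\ge\{1-o(1)\}\sqrt{2L}$ in every round with $\sigma_k^2\ge s/L$. In those rounds (S.1) gives

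$$\sqrt{q_k-q_{k-1}}\ge\{1-o(1)\}\sqrt{2JL}/\sigma_k-2\ell^{3/2}/h_k. \tag{S.4}$$

**Step 4: growth of the precision.** Let $q$ be the final value of $q_k$. First suppose that $S(q)\le2s/L$. Split the loss at the first block endpoint beyond $NL^{1/(2m)}$. By (S.3) and (H.2), the loss is at most $CN^{-2(m-\omega)}L^{\omega/m-1}$, which is negligible.

Now suppose that $S(q)>2s/L$. Then $q\le DL/s\le n^C$, and $s/L\le\sigma_k^2\le C$ in all rounds. We claim that

$$\Lambda(q)\ge\{1-o(1)\}N. \tag{S.5}$$

We may assume that $\Lambda(q)\le N$. By (S.4), $q_1\ge\ell^7$. So for $k\ge2$ the last term in (S.4) is at most $3\ell^{-2}\sqrt{q_{k-1}}$.

Only $O(\ell^2)$ rounds have $q_k>(1+1/\ell)q_{k-1}$. Consider any other round. There (S.4) gives $\sigma_k^2\ge cJL/q_{k-1}$, so $h_k^2=o(\sigma_k^2)$. Also $\sum_{j>D}\theta_j^2=o(s/L)$. By (S.3),

$$\sigma_k^2\sim S(q_{k-1})\sim S(q_k),\qquad q_{k-1}\sigma_k^2\le CN\le C\ell^3JL .$$

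Multiplying (S.4) by $\sigma_k$ now yields

$$\Lambda(q_k)-\Lambda(q_{k-1})\ge\tfrac12(q_k-q_{k-1})S(q_k)\ge\{1-o(1)\}JL .$$

Summing over these $\{1-o(1)\}\ell^3$ rounds proves (S.5).

**Step 5: the risk.** Let $\psi(x)=q\tau_{\lceil x\rceil}$ on the blocks that start after $\ell^8$, and let $\psi=0$ elsewhere. These blocks have relative width $O(1/\ell)$, and the omitted blocks contribute $O(\ell^9)$ to $\Lambda(q)$. Thus

$$\int x^{2m}\psi\le\{1+o(1)\}qQ,\qquad \frac12\int\log(1+\psi)\ge\{1-o(1)\}N .$$

By (2.3), $q\ge cN^{2m+1}$. So the omitted blocks contribute $o(N^{-2(m-\omega)})$ to the loss, as do the coordinates beyond $D$. By (S.3) and (2.2), the remaining loss is at most

$$\frac{1+o(1)}q\int\frac{x^{2\omega}\psi}{1+\psi}\le\{1+o(1)\}\Gamma_{m,\omega}QN^{-2(m-\omega)} .$$

On the exceptional events the loss is at most $n^C$, and their probability is at most $2e^{-c\ell^2}$. ∎

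### S2. Three lemmas

We condition on the external randomness. All bounds are uniform over schemes, and $r<n$.

After any step, an unretained record $i$ is known to lie in a set $C_i$ determined by the transcript. This is the set of values that would have lost every comparison so far. The likelihood of the transcript is a factor free of $\theta$ times

$$\prod_{i\text{ retained}}f(Y_i-g_i^T\theta)\prod_{i\text{ unretained}}P_\theta(C_i). \tag{S.6}$$

Given $\theta$ and the transcript, the unretained records are independent with laws $P_\theta(\cdot\mid C_i)$. Let $\pi_k$ be the value of $P_\theta(C_i)$ just before step $k$, for the record $i$ retained at that step.

**Lemma 1.** *For $0<x\le1/2$, we have $\sum_k\mathrm P(\pi_k\le x)\le2rx$. Consequently $\sum_k\mathrm E\log(1/\pi_k)\le Cr$. After any given step, the probability that some unretained record has $P_\theta(C_i)\le x$ is at most $nx$.*

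*Proof.* Fix $\theta$ and all records except $i$. Run the scheme as if record $i$ always lost. This gives decreasing sets $C_i^0\supset\dots\supset C_i^r$ that do not depend on $W_i$. The true run agrees with this one until $W_i$ first falls outside these sets, and then $i$ is retained.

If none of the sets has probability at most $x$, record $i$ contributes to neither event. Otherwise it survives to the first such set with probability at most $x$, while it is retained with probability at least $1-x$. Sum over $i$, and use that the retention probabilities add up to $r$. ∎

Call a prior $\Pi$ *regular* if it makes $d\ge n^c$ coordinates independent $N(0,\tau_j)$ with $\tau_j\asymp s/d$, where $s=\sum_j\tau_j\le1$, and sets the other coordinates to zero. For such a prior, let $\imath(\mathcal T)$ be the logarithm of the posterior density relative to $\Pi$, evaluated at the true $\theta$. Its mean is the mutual information $I(\theta;\mathcal T)$.

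**Lemma 2.** *Assume (H.1) and (H.3). Let $\Pi$ be regular and $r=o(n)$. Let $\lambda\ge1$ satisfy $ns^{a/2}/r\le e^\lambda$. Then*

$$\mathrm E\big[\imath(\mathcal T)-r\{\lambda+C\log(2\lambda)\}\big]_+\le Cr .$$

*Proof.* Put $w=\sqrt{32s\lambda}$ and $\alpha=\min\{1,r/(nw^a)\}$. For a small constant $c_0$ define

$$p_0(u)=c_0f(u)1\{\zeta(u)\ge w\}+\alpha w^{a-1}\sum_{\pm}e^{-|u-u_\pm|/w}.$$

Its mass is at most $c_0+4r/n\le1/2$. Define a reference law $P_*$ under which $g$ is standard normal and $Y$ has subdensity $p_0$. Put the remaining mass on a symbol $\dagger$ that always loses. Replacing $f(Y_i-g_i^T\theta)$ by $p_0(Y_i)$ and $P_\theta(C_i)$ by $P_*(C_i\cup\{\dagger\})$ in (S.6) gives a subprobability density $p_*(\mathcal T)$.

Write $x=g^T\theta$ and $t=\max(w,|x|)$. If $\zeta(U)>2t$, then $p_0(U+x)\ge cf(U)$. Otherwise $f(U)\le Ct^{a-1}$, and $U+x$ is within $3t$ of an endpoint. In both cases

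$$\log\frac{f(U)}{p_0(U+x)}\le\log\frac C\alpha+C\frac{|x|}w1\{|x|>w,\ \zeta(U)\le2|x|\}.$$

We bound the sum of the last term over the retained records by its sum over all records.

For the unretained records, note that $f(u-x)\ge c_0f(u)$ whenever $\zeta(u)\ge2|x|$. Since $P_*(\{\dagger\})\ge1/2$,

$$\log\frac{P_\theta(C_i)}{P_*(C_i\cup\{\dagger\})}\le2\,\mathrm E_g\!\int\{p_0(u)-f(u-x)\}_+du\le\frac{8r}n+C\,\mathrm E_g\big[|x|^a1\{|x|>w/2\}\big].$$

Hence $\log\{p_\theta(\mathcal T)/p_*(\mathcal T)\}$ exceeds $r\log(C/\alpha)$ by at most a nonnegative variable with mean

$$Cr+\frac{Cn}{w}\mathrm E\big[|x|^{a+1}1\{|x|>w/2\}\big]\le Cr+Cns^{a/2}(e^{-\lambda}+e^{-cd})\le Cr .$$

Here we used the Cauchy–Schwarz inequality and $\Pi(\|\theta\|^2>2s)\le e^{-cd}$. Also $\log(C/\alpha)\le\lambda+C\log(2\lambda)$. Finally, if $p$ is the marginal density of the transcript, then $\mathrm E\log_+\{p_*(\mathcal T)/p(\mathcal T)\}\le1$. ∎

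**Lemma 3.** *Fix $x,\eta>0$. Let $v>0$, and let $\rho'$ be a probability measure on vectors $e$ with $|\|e\|^2-v|\le\ell^{-2}v$. Suppose that $\rho'\otimes\rho'\{e^Te'>\ell^{-2}v\}\le e^{-\ell^2/2}$. Then, outside a set of $g$ of standard normal probability at most $n^{-3}$,*

$$\rho'\{e:\ x\sqrt{2v\ell}\le g^Te\le\ell\sqrt v\}\ge e^{-(x+\eta)^2\ell}.$$

*Proof.* Draw $M=\lfloor e^{(x+\eta)^2\ell}/4\rfloor$ independent vectors $e_t$ from $\rho'$. Call the sample separated if all pairwise inner products are at most $\ell^{-2}v$. This has probability at least $3/4$.

Fix a separated sample. The standard normal variables $g^Te_t/\|e_t\|$ have correlations at most $\delta=2\ell^{-2}$. Slepian's (1962) inequality says that raising the correlations makes the maximum stochastically smaller. So their maximum dominates $\sqrt\delta Z_0+\sqrt{1-\delta}\max_{t\le M}Z_t$, with independent standard normal $Z_t$. The probability that it is below $(x+\eta/4)\sqrt{2\ell}$ is at most

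$$e^{-\eta^2\ell^3/32}+\exp\big[-M\,\mathrm P\{Z_1>(x+3\eta/4)\sqrt{2\ell}\}\big]\le n^{-4}.$$

Also $\mathrm P(\max_tg^Te_t>\ell\sqrt v)\le Me^{-\ell^2/3}\le n^{-4}$. Thus a separated sample misses the set in the lemma with $g$-probability at most $2n^{-4}$.

If $g$ violates the conclusion, the sample is separated and misses this set with probability at least $1/2$. By Fubini's theorem, such $g$ have probability at most $4n^{-4}$. ∎

### S3. Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, we bound the information gained at each step by a squared residual. We then construct a Gaussian law that gains the same amount, which forces the posterior to be close to it.

**Step 1: the prior.** By truncation and $L^1$ approximation, compactly supported step functions approach the supremum in (2.2). Fix such a $\psi$, dilated so that $\frac12\int\log(1+\psi)=1$. Fix $Q'<Q$ and put

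$$q_*=N^{2m+1}\int x^{2m}\psi\big/Q',\qquad \tau_j=\psi(j/N)/q_* .$$

The resulting prior $\Pi$ is regular, with $d\asymp N$ and $s\asymp N^{-2m}$. Riemann sums give $\Lambda(q_*)\sim N$, $\sum_jj^{2m}\tau_j\to Q'$, and

$$V_*:=\sum_j\frac{\nu_j\tau_j}{1+q_*\tau_j}\sim Q'N^{-2(m-\omega)}\frac{\int x^{2\omega}\psi/(1+\psi)}{\int x^{2m}\psi}.$$

We have $\Pi(\Theta^c)\le e^{-cd}$, and any estimator may be projected onto $\Theta$ in the norm of the loss. So it suffices to show that the Bayes risk is at least $\{1-o(1)\}V_*$. From now on, inner products and norms involve only the $d$ active coordinates.

By (H.5), $N\asymp r\ell$. Lemma 2 with $\lambda=L$ gives

$$\mathrm E[\imath(\mathcal T)-N]_+=o(N). \tag{S.7}$$

**Step 2: making the posterior diffuse.** Let $O_k$ be the index and record retained at step $k$. We reveal additional labels $\chi_k$, which the scheme does not use, and put $\mathcal F_k=\sigma(O_1,\chi_1,\dots,O_k,\chi_k)$. Let $\rho_k$ be the posterior given $\mathcal F_k$, and $\bar\theta_k$ its mean. At step $k$ abbreviate

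$$\rho=\rho_{k-1},\qquad\bar\theta=\bar\theta_{k-1},\qquad e=\theta-\bar\theta,\qquad v=v_k=s-\|\bar\theta\|^2 .$$

Let $\varepsilon=\ell^{-4}$. Start from $\mathbb R^d$. Repeatedly remove the intersection of the remaining set with a half-space $\{u^Te>\varepsilon\sqrt s\}$, $\|u\|=1$, whenever that intersection has $\rho$-mass at least $e^{-\ell^2}$. For measurability, always take the first suitable $u$ from a fixed dense sequence. At most $e^{\ell^2}$ pieces are removed, and the remainder $R$ satisfies

$$\rho(R\cap\{u^Te>\varepsilon\sqrt s\})\le e^{-\ell^2}\quad\text{for all unit vectors }u. \tag{S.8}$$

Let $\chi_k$ be the number of the piece containing $\theta$, with $\chi_k=0$ on $R$. This label is a function of $\theta$ and $\mathcal F_{k-1}$. So the conditional laws of the unretained records given $\theta$ are unchanged.

On each removed piece, the conditional mean is at distance at least $\varepsilon\sqrt s$ from $\bar\theta$. Therefore $\mathrm E\|\bar\theta_k-\bar\theta_{k-1}\|^2\ge\varepsilon^2s\,\mathrm P(\chi_k\ne0)$. These martingale increments have total variance at most $s$. Writing $H$ for entropy, we get

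$$\sum_k\mathrm P(\chi_k\ne0)\le\ell^8,\qquad\sum_kH(\chi_k\mid\mathcal F_{k-1})\le r\log2+\ell^{10}=o(N). \tag{S.9}$$

Let $\imath^*=\log(d\rho_r/d\Pi)(\theta)$. The difference $\imath^*-\imath(\mathcal T)$ equals $-\log\mathrm P(\chi_1,\dots,\chi_r\mid\mathcal T)$. It is nonnegative and has mean $o(N)$. By (S.7),

$$\mathrm E[\imath^*-N]_+=o(N). \tag{S.10}$$

Define

$$\mathcal G_k=R\cap\{|\|\theta\|^2-s|\le\varepsilon s\}\cap\{|\bar\theta^Te|\le\varepsilon\sqrt s\,\|\bar\theta\|\}.$$

On this set $\|\bar\theta\|\le\|\theta\|+\varepsilon\sqrt s\le2\sqrt s$. Use the identity $\|e\|^2=\|\theta\|^2-\|\bar\theta\|^2-2\bar\theta^Te$, together with (S.8), (S.9) and concentration of $\|\theta\|^2$. This gives

$$|\|e\|^2-v|\le5\varepsilon s\ \text{ on }\mathcal G_k,\qquad\sum_k\mathrm P(\theta\notin\mathcal G_k)\le2\ell^8. \tag{S.11}$$

Every ball of squared radius $2s/\ell$ has prior mass at most $(C/\ell)^{d/2}$. Since $I(\theta;\mathcal F_r)\le Cd$, Fano's inequality gives $\mathrm P(\|e\|^2\le2s/\ell)\le C/\log\ell$. Hence

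$$\sum_k\mathrm P(v_k<s/\ell)=o(r). \tag{S.12}$$

**Step 3: the information in one step.** Let $(g,Y)$ be the record retained at step $k$, and put $\hat U=Y-g^T\bar\theta$. Define its overshoot by

$$\Delta=(\hat U-u_+)_+-(u_--\hat U)_+ .$$

The true error $U=\hat U-g^Te$ lies in $[u_-,u_+]$, so

$$\Delta\,g^Te\ge\Delta^2. \tag{S.13}$$

Call $g$ typical if the average of $g_j^2$ is at most $1+\ell^{-2}$ on each of the finitely many level sets of $\tau$. Each of these sets has size of order $d$. Put $w_k=\Delta/v$ if $v\ge s/\ell$, $\Delta^2\le16v\ell$ and $g$ is typical. Otherwise put $w_k=0$. Then $w_k$ is $\mathcal F_k$-measurable and $w_k^2\le16\ell^2/s$. We claim that

$$I(\theta;\mathcal F_r)\le\frac12\sum_k\mathrm E(w_k^2v_k)+o(N). \tag{S.14}$$

Given $\theta$ and $\mathcal F_{k-1}$, the density of $O_k=(i,g,Y)$ on $C_i$, relative to counting, standard normal and Lebesgue measure, is

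$$p(O_k\mid\theta)=\frac{f(Y-g^T\theta)}{P_\theta(C_i)}\prod_{j\ne i,\ j\text{ unretained}}P_\theta(j\text{ loses to }O_k\mid C_j). \tag{S.15}$$

Let $p(O_k)$ be its average under $\rho$, and put $\imath_k=\log\{p(O_k\mid\theta)/p(O_k)\}$. By the chain rule and (S.9), it suffices to bound $\sum_k\mathrm E\imath_k$.

Order the pairs (score, index) as the scheme does, and let $F_\theta$ be the conditional distribution function of the winning pair. Let $t_0$ be a $1/\ell$ quantile of $\int F_\theta\,\rho(d\theta)$. Thus $\int F_\theta(t_0)\rho(d\theta)\ge1/\ell$, and the winner is below $t_0$ with probability at most $1/\ell$.

Suppose that $v\ge s/\ell$ and $\rho(\mathcal G_k^c)\le1/(2\ell)$. The measure $F_\theta(t_0)1_{\mathcal G_k}(\theta)\rho(d\theta)$ then has mass at least $1/(2\ell)$. Let $\rho'$ be the law of $e$ under its normalization. By (S.8) and (S.11), $\rho'$ satisfies the hypotheses of Lemma 3. If the winner is at least $t_0$, the product in (S.15) is at least $F_\theta(t_0)$, and so

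$$p(O_k)\ge\frac1{2\ell}\int f(\hat U-g^Te')\,\rho'(de'). \tag{S.16}$$

Fix $0<\eta<1/2$. Call step $k$ good if all of the following hold:

1. $\theta\in\mathcal G_k$, $\rho(\mathcal G_k^c)\le1/(2\ell)$ and $v\ge s/\ell$;
2. the winner is at least $t_0$, and $\pi_k\ge1/\ell$;
3. $g$ is typical and $|g^Te|\le3\sqrt\ell\,\|e\|$;
4. both $g$ and $-g$ satisfy the conclusion of Lemma 3 for every $x\in\{\eta,2\eta,\dots\}\cap(0,4]$.

Conditions 1 and 2 fail at $o(r)$ steps in expectation, by (S.11), Markov's inequality, (S.12) and Lemma 1. For any set $A$ determined by $\theta$ and $\mathcal F_{k-1}$, the conditional probability of $\{g\in A,\ \pi_k\ge1/\ell\}$ is at most $n\ell$ times the standard normal measure of $A$. This controls conditions 3 and 4. So the expected number of steps that are not good is $o(r)$.

At a good step $|\Delta|\le|g^Te|\le4\sqrt{v\ell}$, so $w_k=\Delta/v$. Suppose that $\hat U\ge(u_-+u_+)/2$. The other case is the same with $-g$ in place of $g$. Choose a grid point $x$ such that

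$$\Delta+\sqrt v\le x\sqrt{2v\ell}\le\Delta+2\eta\sqrt{2v\ell}.$$

For $e'$ in the set of Lemma 3, put $U'=\hat U-g^Te'$. Since $\ell\sqrt v\to0$, we have $\zeta(U')\ge\sqrt v$ and $|U-U'|\le2\ell\sqrt v$. Hence $f(U)\le C\ell^{a-1}f(U')$ by (H.3). Now (S.15), (S.16) and Lemma 3 give

$$\imath_k\le(x+\eta)^2\ell+C\log\ell\le\tfrac12w_k^2v+C\eta\ell+C\log\ell .$$

For the other steps use the reference density $\bar p(i,g,Y)=e^{-|Y|}/(2n)$. It gives

$$\imath_k\le\log(Cn)+|Y|+\log(1/\pi_k)+\log_+\{\bar p(O_k)/p(O_k)\}.$$

The last three terms have total expectation $O(r)$ over all steps. This follows from $\mathrm E\max_i|Y_i|\le C$, Lemma 1 and $\mathrm E(\bar p/p)\le1$. Thus the steps that are not good contribute $o(r\ell)$. Since $\eta$ is arbitrary and $N\asymp r\ell$, (S.14) follows.

**Step 4: a Gaussian law with the same information.** Put $M_k=w_kg-\mathrm E(w_kg\mid\mathcal F_{k-1})$. Starting from $G_0=\Pi$, define probability measures by

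$$G_k(d\theta)=A_k^{-1}\exp\{M_k^Te-w_k^2\|e\|^2/2\}\,G_{k-1}(d\theta),$$

where $A_k$ is the normalizing constant. Then $G_k=N(\mu_k,\Sigma_k)$ is $\mathcal F_k$-measurable, with

$$\Sigma_k=\operatorname{diag}\{\tau_j/(1+q_k\tau_j)\},\qquad q_k=\sum_{t\le k}w_t^2 .$$

For a scalar $\xi\sim N(u,\sigma^2)$ and $\delta\ge0$, direct integration gives

$$\log\mathrm E\,e^{t\xi-\delta\xi^2/2}=tu+\frac{\sigma^2t^2}2-\frac12\log(1+\delta\sigma^2)-\frac{\delta(u+\sigma^2t)^2}{2(1+\delta\sigma^2)} .$$

Drop the last term and sum over the coordinates:

$$\log A_k\le M_k^T(\mu_{k-1}-\bar\theta)+\tfrac12M_k^T\Sigma_{k-1}M_k-\tfrac12\log\det(I+w_k^2\Sigma_{k-1}).$$

The first term has mean zero. Centering lowers second moments, and $w_k=0$ unless $g$ is typical. Hence

$$\mathrm E(M_k^T\Sigma_{k-1}M_k)\le\mathrm E(w_k^2g^T\Sigma_{k-1}g)\le(1+\ell^{-2})\,\mathrm E(w_k^2\operatorname{tr}\Sigma_{k-1}).$$

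Since $w_k^2\max_j\tau_j\le C\ell^2/d$, the log-determinant is at least $(1-\ell^{-2})w_k^2\operatorname{tr}\Sigma_{k-1}$. Also $w_k^2\operatorname{tr}\Sigma_{k-1}\le16\ell^2$. It follows that $\mathrm E\log A_k\le16$.

Next, $\mathrm E(e\mid\mathcal F_{k-1})=0$ and (S.13) give

$$\mathrm E(M_k^Te)=\mathrm E(w_kg^Te)\ge\mathrm E(w_k^2v_k).$$

By (S.11), the Cauchy–Schwarz inequality and $\mathrm E\|e\|^4\le Cs^2$,

$$\sum_k\mathrm E(w_k^2\|e\|^2)\le\sum_k\mathrm E(w_k^2v_k)+C\ell^2\sum_k\{\varepsilon+\mathrm P(\theta\notin\mathcal G_k)^{1/2}\}=\sum_k\mathrm E(w_k^2v_k)+o(r).$$

Therefore

$$\mathrm E\log\frac{dG_r}{d\Pi}(\theta)\ge\frac12\sum_k\mathrm E(w_k^2v_k)-O(r).$$

Subtracting this from (S.14) bounds the Kullback–Leibler divergence:

$$\mathrm E\,\mathrm{KL}(\rho_r\,\|\,G_r)=o(N). \tag{S.17}$$

**Step 5: the Bayes risk.** Put $\xi=\Sigma_r^{-1/2}(\theta-\mu_r)$. By Talagrand's (1996) inequality, the squared quadratic Wasserstein distance from any law to $N(0,I)$ is at most twice its divergence from $N(0,I)$. Apply this conditionally on $\mathcal F_r$. By (S.17), there is $\xi'\sim N(0,I_d)$, independent of $\mathcal F_r$, with $\mathrm E\|\xi-\xi'\|^2=o(d)$. In particular,

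$$\log\frac{dG_r}{d\Pi}(\theta)=\Lambda(q_r)-\frac12\|\xi\|^2+\frac12\sum_j\frac{\theta_j^2}{\tau_j}=\Lambda(q_r)+o_P(N).$$

The left side is at most $\imath^*+O_P(1)$, because the exponential of the difference has mean at most one. By (S.10), $\Lambda(q_r)\le N+o_P(N)$. For fixed $t>1$, $\Lambda(tq_*)/N$ converges to a limit greater than one. Hence $\mathrm P(q_r\le tq_*)\to1$.

Let $\tilde\theta$ be any $\mathcal F_r$-measurable estimator, and put $\tilde\xi=\Sigma_r^{-1/2}(\tilde\theta-\mu_r)$. On $\{q_r\le tq_*\}$ its loss is at least $\sum_j\bar\nu_j(\tilde\xi_j-\xi_j)^2$, where $\bar\nu_j=\nu_j\tau_j/(1+tq_*\tau_j)$. These weights satisfy $\sum_j\bar\nu_j\ge V_*/t$ and $\max_j\bar\nu_j\le CV_*/d$. Minkowski's inequality and the independence of $\xi'$ give

$$\big(\mathrm E\|\tilde\theta-\theta\|_\omega^2\big)^{1/2}\ge\{\mathrm P(q_r\le tq_*)V_*/t\}^{1/2}-o(V_*^{1/2}).$$

Let $t\downarrow1$, let $Q'\uparrow Q$, and take the supremum over $\psi$.

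Finally, adjoining a statistic with $e^{o(N)}$ values to $\mathcal F_r$ increases the left side of (S.17) by at most its entropy, which is $o(N)$. It does not change $q_r$. So the same conclusion holds. ∎

### S4. Proof of Theorem 3

We may assume that $c<1/(m+1)$. Here $L=(m+1)\log(K/r)$.

*Upper bound.* Theorem 1 applies along every sequence with $n^c\le r=o(K)$. So there is $c_0\in(0,1/2)$ such that, for all large $n$ and all $n^c\le r\le c_0K$, the risk is at most $2\Gamma_{m,\omega}Q(rL)^{-2(m-\omega)}$. Otherwise a sequence of violations with $r/K\to0$ would contradict that theorem. For $r>c_0K$, use only $\lfloor c_0K\rfloor$ records.

*Lower bound.* Let $d=\lceil\min\{r\log(2+K/r),K\}\rceil$ and $s=Q(2d)^{-2m}/2$. Make the coordinates $d<j\le2d$ independent $N(0,s/d)$, and set the others to zero. The normal law maximizes entropy for a given variance, so every estimator has Bayes risk at least

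$$c\,d^{2\omega}s\exp\{-2I(\theta;\mathcal T)/d\}.$$

The prior mass outside $\Theta$ is negligible, as in S3. It remains to show that $I(\theta;\mathcal T)\le Cd$. For $r\le K$, this follows from Lemma 2 with $\lambda=C\log(2+K/r)$.

For $r>K$ we bound the information in the full data. Consider the density

$$\bar f(u)=(1-\sqrt s)f(u)+\tfrac14\sum_\pm e^{-|u-u_\pm|/\sqrt s}.$$

For $p=f(\cdot-x)$, write $\mathrm{KL}(p\|\bar f)=\int\{p\log(p/\bar f)-p+\bar f\}$ and split the integral into three parts.

- Where $p$ and $f$ are both positive, the integrand is at most $(p-\bar f)^2/\bar f$. By (H.6), this part is at most $C(x^2+\sqrt s)$.
- The set where $p=0$ contributes at most $C(|x|+\sqrt s)$.
- The remaining set has length at most $|x|$, and the integrand there is at most $C(1+|x|/\sqrt s)$.

So $\mathrm{KL}(p\|\bar f)\le C(\sqrt s+x^2/\sqrt s)$. Take $x=g^T\theta$, for which $\mathrm Ex^2=s$. Then $I(\theta;W_1,\dots,W_n)\le Cn\sqrt s\le CK\le Cd$. ∎

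### S5. Proof of Theorem 4

First use $\lceil K\rceil$ steps to compute an estimator $\tilde\theta$ that attains the rate in Theorem 3. Put $e=\theta-\tilde\theta$. By Markov's inequality, $\|e\|\le K^{-m}\ell^{1/8}$ with probability tending to one. Here and below, convergence is uniform over $\Theta$.

In the remaining steps, retain the records whose residuals $\hat U_i=Y_i-g_i^T\tilde\theta$ are farthest from $(u_-+u_+)/2$. The kernel keeps the retained records and draws each other record independently from $P_{\tilde\theta}(\cdot\mid C_i)$. It acts arbitrarily if this law is undefined.

Let $w=K^{-m}\ell^{3/4}$. For fixed $e$ as above, the set $A=\{|g^Te|>w\}$ has probability at most $n^{-10}$ under both $P_\theta$ and $P_{\tilde\theta}$. By Lemma 1, with probability tending to one, every unretained record has $P_\theta(C_i)\ge n^{-2}$ at the end of each stage.

It follows that, with probability tending to one, no record left after the first stage lies in $A$. For these records, $\zeta(\hat U_i)\le w$ implies $\zeta(U_i)\le2w$. Only $O_P(nw)=o_P(K\log n)$ records have the latter property. So, with probability tending to one, the last retained record has $\zeta(\hat U_i)>w$. Every final set $C_i$ is then contained in $\{\zeta(\hat U)>w\}$.

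On $C_i\setminus A$, condition (H.6) gives

$$f(Y-g^T\theta)/f(Y-g^T\tilde\theta)=1+O(w).$$

Hence $P_\theta(C_i)/P_{\tilde\theta}(C_i)=1+O(w+n^{-8})$. The squared Hellinger distance between the two conditional laws is therefore $O(w^2+n^{-8})$.

Given the transcript, the true and the simulated unretained records both have product laws. The squared Hellinger distance between these products is at most

$$C(nw^2+n^{-7})=C(K^{1-m}\ell^{3/2}+n^{-7}),$$

which tends to zero when $m>1$. If $f$ is constant on its support, the density ratio on $C_i\setminus A$ equals one, and the term $nw^2$ is absent. In both cases the total variation distance tends to zero. ∎
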